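# Imitation Learning with Multiscale Optimistic Critics: Optimal Rates at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning in an unknown discounted MDP with $S$ states and $A$ actions. We give a model-free algorithm that explores through an ensemble of critics. From $K$ episodes and $N$ expert states, it matches the expert's occupancy measure to squared Hellinger distance $\widetilde O(SA/K+S/N)$. The bound holds for all $K$ and $N$, has no burn-in term, and is logarithmic in the horizon.

Consequently, $\widetilde O\big(SA(1-\gamma)^{-2}\epsilon^{-2}\big)$ episodes suffice for accuracy $\epsilon$, against $\widetilde O\big(S^4A(1-\gamma)^{-5}\epsilon^{-2}\big)$ in the main theorem of IL-SOAR. The rate improves to $1/\epsilon$ when the unknown cost has small variance under the expert. For state-only demonstrations, we prove a lower bound that matches up to logarithms at every variance level.

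## 1 Introduction

A learner that sees only the states visited by an expert must explore to discover which actions lead to them. Viel, Viano and Cevher [1] showed that an ensemble of critics can drive this exploration. Their tabular guarantee has the optimal exponent of $\epsilon$, but large powers of $S$ and of the horizon.

The obstacle is dependence. The costs in adversarial imitation are computed from the learner's own data, so the value functions are correlated with the samples used to evaluate them. The usual remedy is to learn the transition model, which has $S^2A$ parameters. This leaves two questions.

- Can the optimal rate be reached with far fewer episodes than learning the model requires?
- Can one run adapt to the difficulty of a cost that the learner never observes?

We answer both affirmatively. Our algorithm writes the value function as a sum of positive increments, one for each dyadic time scale. Each increment has its own ensemble, which uses only transitions observed after that increment was fixed.

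**Upper bound.** Let $\sigma^2\le 1/4$ be the variance of the true cost under the expert's occupancy measure, and let $H=(1-\gamma)^{-1}$. The table lists state-only guarantees, omitting logarithms. Ours holds for every $\epsilon\in(0,H]$.

| | Episodes $K$ | Expert samples $N$ |
|---|---|---|
| IL-SOAR [1] | $S^4AH^5/\epsilon^2$ | $S^2AH^2/\epsilon^2$ |
| Moulin, Neu and Viano [2], tabular features, $\lVert c_{\rm true}\rVert_2\le W_{\max}$ | $S^3A^3H^{4.5}/\epsilon^2$ | $W_{\max}^2H^2/\epsilon^2$ |
| **Theorem 3.2** | $SA\,(\sigma^2H^2/\epsilon^2+H/\epsilon)$ | $S\,(\sigma^2H^2/\epsilon^2+H/\epsilon)$ |

**Lower bound.** Theorem 3.3 shows that both entries of the last row are optimal up to logarithms. Appendix A discusses other related results and the ideas we borrow.

## 2 Preliminaries and Notation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, an unknown kernel $P$, an unknown initial law $\nu_0$, and a discount $\gamma\in[0,1)$. We write $\kappa=1-\gamma$ and $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. The letter $C$ denotes universal constants that may change between occurrences.

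**Occupancy measures.** Let $\mathcal X=\mathcal S$ for state-only imitation and $\mathcal X=\mathcal S\times\mathcal A$ for state-action imitation. Put $X=|\mathcal X|$, and let $x_t$ be $s_t$ or $(s_t,a_t)$ accordingly. Functions on $\mathcal X$ are also read as functions of $(s,a)$. A policy $\pi$, possibly history dependent, has occupancy measure
$$d^\pi(x)=\kappa\sum_{h\ge0}\gamma^h\,\mathbb P^\pi[x_h=x].$$
Its expected discounted cost is $\langle c,d^\pi\rangle/\kappa$.

**Imitation learning.** We use the protocol of [1, 2]. The learner receives $N$ independent samples from the expert's occupancy measure $d^{\rm E}$, with empirical law $\rho$. It never observes the cost $c_{\rm true}\in[0,1]^{\mathcal X}$.

Starting from $s_1\sim\nu_0$, at step $t$ the learner plays $a_t$ and observes $s'_t\sim P(\cdot|s_t,a_t)$. With probability $\gamma$ it continues from $s_{t+1}=s'_t$. Otherwise the episode ends and $s_{t+1}\sim\nu_0$. Let $T$ be the total length of the first $K$ episodes.

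**Hellinger distance.** Let $D(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and $\|u\|_q^2=\sum_xq(x)u(x)^2$. The function $\sqrt D$ is a metric. Since $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$,
$$|\langle u,p-q\rangle|\le 2\|u\|_q\sqrt{D(p,q)}+D(p,q)\qquad\text{for all }u\in[-1,1]^{\mathcal X}.\tag{1}$$
In the other direction, with $0/0=0$,
$$\langle u,p-q\rangle=\|u\|_{p+q}^2\ge D(p,q)\qquad\text{for }u=\frac{p-q}{p+q}.\tag{2}$$

## 3 The Algorithm

Given $K$ and $\delta\in(0,1)$, set
$$J=\lceil\log_2(4K/\kappa)\rceil,\quad T_0=2^J,\quad \iota=\log(6SAT_0^2/\delta),\quad L=\lceil13\iota\rceil,$$
$$\alpha=\kappa/K,\qquad m_j=\alpha2^{j+1},\qquad w=\rho+1/K.$$
Note that $4\le\alpha T_0\le8$. The algorithm keeps a cost $c_t\in[-1,1]^{\mathcal X}$ and a normalized value function $V_t\in[-1,1]^{\mathcal S}$. Both are zero for $t\le0$, and $c_1=0$. It has three components.

- **The cost update.** The cost takes a projected gradient step along $z_t=\mathbf e_{x_t}-\rho$, scaled coordinatewise by $1/w$.

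- **The increments.** The *blocks of level $j$* are the intervals $\{(n-1)2^j+1,\dots,n2^j\}$ for $n\in\mathbb Z$. For a sequence $(f_\tau)$, let $\bar f_{j,t}$ be its average over the level-$j$ block *preceding* the one that contains $t$. For $1\le t\le T_0$ we have $\bar V_{0,t}=V_{t-1}$ and $\bar V_{J,t}=0$. Hence
$$V_{t-1}=\sum_{j=0}^{J-1}(\Delta_{j,t}-m_j),\qquad\text{where }\ \Delta_{j,t}=\bar V_{j,t}-\bar V_{j+1,t}+m_j.\tag{3}$$
The function $\Delta_{j,t}$ is known when its level-$j$ block begins and stays fixed during that block.

- **The critics.** Take the visits $\tau<t$ to $(s,a)$ in the current level-$j$ block, and assign them cyclically to sets $\mathcal D_1,\dots,\mathcal D_L$. Define
$$\widehat\Delta_{j,t}(s,a)=\min_{\ell\le L}\ \frac1{|\mathcal D_\ell|+1}\sum_{\tau\in\mathcal D_\ell}\Delta_{j,t}(s'_\tau).$$

> **Algorithm 1: Multiscale SOAR.** Let clip be the projection onto $[-1,1]$. For $t=1,2,\dots$, until $K$ episodes have ended:
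>
> 1. Compute $Q_t(s_t,a)=\kappa c_t(s_t,a)+\gamma\big[\sum_{j<J}(\widehat\Delta_{j,t}(s_t,a)-m_j)-\alpha\big]$ for all $a$.
> 2. Play $a_t\in\arg\min_aQ_t(s_t,a)$.
> 3. Set $V_t(s_t)=\operatorname{clip}\big(\max\{V_{t-1}(s_t)-\alpha,\ Q_t(s_t,a_t)\}\big)$. For $s\ne s_t$, set $V_t(s)=\operatorname{clip}(V_{t-1}(s)-\alpha)$.
> 4. Set $c_{t+1}=\operatorname{clip}(c_t+\alpha z_t/w)$.
>
> If $t$ exceeds $T_0$, play a fixed action instead.
>
> **Return** the stationary policy $\widehat\pi(a|s)\propto\#\{t\le T:(s_t,a_t)=(s,a)\}$, arbitrary at unvisited states.

Each critic needs only a sum and a count for each pair $(s,a)$. The algorithm therefore stores $O(SAJL)$ numbers. With lazy resets, a step takes $O(X+SJ+AJL)$ operations.

### 3.1 Guarantees

Let $\pi^k$ be the policy that the algorithm follows in episode $k$, given the earlier episodes. The uniform mixture of these policies has occupancy measure $\bar d=K^{-1}\sum_kd^{\pi^k}$.

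**Definition 3.1 (Regret).** $\ \mathrm{Regret}(K)=\kappa^{-1}\sum_{k=1}^K\langle c_{\rm true},d^{\pi^k}-d^{\rm E}\rangle$.

**Theorem 3.2 (Main Result).** *For every MDP, every expert and all $K,N\ge1$, with probability at least $1-2\delta$,*
$$\max\big\{D(\bar d,d^{\rm E}),\,D(d^{\widehat\pi},d^{\rm E})\big\}\le\zeta:=C\left(\frac{SA\,\iota^2J^{11}}K+\frac{X+\log(1/\delta)}N\right).$$
*On this event, simultaneously for all $c_{\rm true}\in[0,1]^{\mathcal X}$, with $\sigma^2=\operatorname{Var}_{x\sim d^{\rm E}}[c_{\rm true}(x)]$,*
$$\max\left\{\frac{\mathrm{Regret}(K)}K,\ \frac{\langle c_{\rm true},d^{\widehat\pi}-d^{\rm E}\rangle}{1-\gamma}\right\}\le\frac{2\sigma\sqrt\zeta+\zeta}{1-\gamma}.$$
*In particular, for any $0<\epsilon\le(1-\gamma)^{-1}$, both quantities are at most $\epsilon$ with*
$$K=\widetilde O(SA\,n_\epsilon),\qquad N=O\big((X+\log(1/\delta))\,n_\epsilon\big),\qquad n_\epsilon=\frac{\sigma^2}{(1-\gamma)^2\epsilon^2}+\frac1{(1-\gamma)\epsilon}.$$

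**Theorem 3.3 (Lower Bound).** *Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$ and $v\in[0,1]$, and put $\xi=SA/K+S/N$. For every state-only learner there is an instance with $\sigma^2\le v$ on which its output policy $\pi$ satisfies, with probability at least $1/8$,*
$$\frac{\langle c_{\rm true},d^\pi-d^{\rm E}\rangle}{1-\gamma}\ge\frac{\min\{1,\sqrt{v\xi}+\xi\}}{C(1-\gamma)}.$$

**Remark 3.4.** The policies $\pi^k$ adapt within an episode, whereas those of [1] do not. On the other hand, our output $\widehat\pi$ is a single stationary policy, while [1] returns a mixture.

**Remark 3.5.** Theorem 3.2 covers both kinds of demonstrations. We claim optimality only for the state-only kind.

## 4 Theoretical analysis

We prove a statement about arbitrary targets, which need not be occupancy measures. Put
$$M=SA\,\iota^2J^{11},\qquad D_*=\inf_\pi D(d^\pi,\rho).$$

**Theorem 4.1 (Occupancy Matching).** *Run Algorithm 1 with any fixed distribution $\rho$ on $\mathcal X$. With probability at least $1-\delta$, both $D(\bar d,\rho)$ and $D(d^{\widehat\pi},\rho)$ are at most $C(D_*+M/K)$.*

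*Proof of Theorem 3.2.* Condition on the expert data and apply Theorem 4.1. By Lemma C.3, with probability at least $1-\delta$,
$$D_*\le D(\rho,d^{\rm E})\le2(X+\log(1/\delta))/N.$$
The triangle inequality gives the first claim. The second is (1) with $q=d^{\rm E}$ and $u=c_{\rm true}-\langle c_{\rm true},d^{\rm E}\rangle$. The third follows by requiring $\zeta\le1/(16n_\epsilon)$. ∎

### 4.1 Proof of Theorem 4.1

Since $D\le2$, we may assume that $K/M$ exceeds a large universal constant. For the analysis, we let the interaction continue to step $T_0$ even if the $K$ episodes end earlier.

The *residual* of a pair $(c,V)$ is
$$b[c,V](s,a)=\kappa c(s,a)+\gamma PV(s,a)-V(s).$$
We call the pair *optimistic* if its residual is nonnegative everywhere. Averages of optimistic pairs are optimistic.

For positive $f$, let $\operatorname{Ent}_{s,a}(f)=\big[P(f\log f)-Pf\log Pf\big](s,a)$. Define
$$\mathcal E=\sum_{t\le T}b[c_t,V_t](s_t,a_t),\qquad \mathcal H_j=\gamma\sum_{t\le T}\operatorname{Ent}_{s_t,a_t}(\Delta_{j,t}),$$
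$$Z=\mathcal E+M+KD_*,\qquad \widehat d=\frac1T\sum_{t\le T}\mathbf e_{x_t}.$$

Fix a deterministic $\lambda\in(0,1]$. The next five lemmas hold together on an event of probability at least $1-\delta$, with constants independent of $\lambda$. Appendix B constructs the event and gives the proofs. The first lemma reduces the problem to the empirical measure $\widehat d$.

**Lemma 4.2 (Visits).** *We have $|\kappa T-K|\le K/4$, and hence $T\le T_0$. Moreover, $D(\widehat d,\bar d)$ and $D(\widehat d,d^{\widehat\pi})$ are at most $CM/K$.*

Each increment is evaluated on fresh data, so optimism needs no union bound over value functions.

**Lemma 4.3 (Optimism).** *The pair $(c_t,V_t)$ is optimistic for every $t\le T_0$.*

Although the critics discard their data at every block boundary, their total error is controlled by the entropy of the increments.

**Lemma 4.4 (Critic Error).** $\ \mathcal E\le3\lambda J\sum_{j<J}\mathcal H_j+C\,SA\,\iota^2J^5/\lambda^2$.

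The cost update turns a small residual into a small Hellinger distance.

**Lemma 4.5 (Cost Player).** $\ K\,D(\widehat d,\rho)\le CZ$.

The central step bounds the entropy in terms of the residual. We combine two past optimistic pairs through a convex increasing function. The result is again optimistic, and its residual dominates a multiple of the entropy. The cost update competes with this combined pair, which keeps that residual small.

**Lemma 4.6 (Entropy).** *For every $j<J$, we have $\mathcal H_j\le CJZ$.*

Lemmas 4.4 and 4.6 give
$$\mathcal E\le C_1\lambda J^3Z+C\,SA\,\iota^2J^5/\lambda^2$$
for a universal $C_1\ge1$. Take $\lambda=1/(2C_1J^3)$. Then $\mathcal E\le Z/2+CM$, so $Z\le C(M+KD_*)$. Lemmas 4.5 and 4.2 and the triangle inequality complete the proof. ∎

## 5 Conclusions and Open Questions

Up to logarithms, Theorems 3.2 and 3.3 determine the sample complexity of tabular imitation from expert states at every accuracy and variance level. Ensembles attain it without storing a transition model.

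**Open Questions.** We have not optimized the logarithmic factors, and we do not know which are necessary. It is also open whether the same regret is possible with policies that stay fixed during each episode, and whether the method extends to linear MDPs.

## A Related Works

**Imitation learning theory.** Running a no-regret cost player against a planner goes back to [3]. With unknown transitions and a finite horizon, the interaction bounds of [4, 5] scale with $S^2A$, and the state-only method of [6] learns a model. In the discounted setting, [2] gives the upper bound in our table and lower bounds of order $(1-\gamma)^{-2}\epsilon^{-2}$. Appendix B.5 combines standard testing instances of this kind across states and variance levels.

The closest variance-dependent result with interaction is [7]. It uses expert actions, takes the largest variance over the cost class, and pays for the log-size of the model class, which is of order $S^2A$ for tabular models. The passage from Hellinger distance to variance-dependent imitation bounds follows [8], which analyzes behavior cloning from full state-action trajectories.

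**Changing costs.** Regret of order $\sqrt{SAK}$ is known for finite-horizon adversarial MDPs [9, 10]. Those analyses take the costs to be fixed in advance, so they do not apply directly to a cost player that reacts to the learner. The horizon-optimal bound of [10] also has an additive term of order at least $S^4A^3$.

**Ensembles.** The minimum of shrunken batch means comes from [11] and was brought to imitation learning in [1]. Cassel and Rosenberg [12] justified such estimators for general nonnegative variables through Feige's inequality, and Lemma B.1 uses their argument. Their regret bound is for a fixed cost and has an additive term of order $S^2A$ times the cube of the horizon.

**Other techniques.** Estimating differences of value functions from fresh samples is the principle of variance-reduced value iteration and Q-learning [13, 14, 15]. Comparing gradient descent with its own earlier iterates is an idea from last-iterate analysis [16]. The proof of Lemma B.3 uses a Calderón–Zygmund stopping argument.

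## B Theoretical Analysis

Since $\rho\le w$, the updates always satisfy
$$c_{t+1}\ge c_t-\alpha,\qquad V_t\ge V_{t-1}-\alpha.\tag{4}$$
Thus $U_t=V_t+\alpha t$ is nondecreasing in $t$.

Fix a level $j$. Let $E_n\ge0$ be the average of $U$ over block $n-1$ minus its average over block $n-2$. For $t$ in block $n$, direct computation gives
$$\begin{aligned}
n\text{ odd:}&\quad \bar U_{j,t}-\bar U_{j+1,t}=\tfrac12E_n,&\Delta_{j,t}&=\bar U_{j,t}-\bar U_{j+1,t}+\tfrac34m_j,\\
n\text{ even:}&\quad \bar U_{j,t}-\bar U_{j+1,t}=E_n+\tfrac12E_{n-1},&\Delta_{j,t}&=\bar U_{j,t}-\bar U_{j+1,t}+\tfrac14m_j.
\end{aligned}\tag{5}$$
Hence $m_j/4\le\Delta_{j,t}\le10$. The same computation gives $\bar c_{j,t}-\bar c_{j+1,t}\ge-3m_j/4$.

By (4), each coordinate of $c_t$, $V_t$ and $\bar V_{j,t}$ decreases by at most $\alpha T_0\le8$ in total. Each therefore has total variation at most $18$.

### B.1 The good event

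Fix $(s,a)$ and a block $I\subseteq[1,T_0]$ of level $j<J$. Suppress $(s,a)$ from the notation. For any $t\in I$, put
$$\Delta_I=\Delta_{j,t},\qquad G_I=\sum_{i=j}^{J-1}\operatorname{Ent}(\Delta_{i,t}),$$
$$\theta_I=\min\big\{h\ge P\Delta_I:\ P(\Delta_I-h)_+\le\lambda G_I+1/T_0\big\}.$$
These quantities are determined before $I$ begins, and $0<\theta_I\le10$.

**Lemma B.1 (Ensembles).** *With probability at least $1-4SAT_0^2e^{-\iota}$, for all $(s,a)$, all such $I$ and all $t\in I$,*
$$0\le P\Delta_I-\widehat\Delta_{j,t}\le3\lambda G_I+\frac1{T_0}+\frac{2\iota L\,\theta_I}{\lambda(n+1)},$$
*where $n$ counts the visits to $(s,a)$ in $I$ before step $t$.*

*Proof.* Condition on the history before $I$. The successors of the subsequent visits to $(s,a)$ can be read from an i.i.d. list drawn in advance. Applying $\Delta_I$ to this list gives i.i.d. positive variables $Y_1,Y_2,\dots$ with mean $\mu=P\Delta_I$.

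For fixed $n$, the $L$ critics built from $Y_1,\dots,Y_n$ are independent. By Lemma C.2, they all exceed $\mu$ with probability at most $(12/13)^L\le e^{-\iota}$. This gives the left inequality.

For the right inequality, write $\theta=\theta_I\ge\mu$. The function $y\log(y/\mu)-y+\mu$ is at least $(y-\mu)^2/(2\theta)$ on $(0,\theta]$, and it increases beyond $\mu$. Hence
$$\operatorname{Var}(Y_1\wedge\theta)\le2\theta\operatorname{Ent}(\Delta_I)\le2\theta G_I.$$
Also $\mathbb E[Y_1\wedge\theta]\ge\mu-\lambda G_I-1/T_0$. Apply Lemma C.1 with $\eta=\lambda/\theta$ to the truncated samples of one critic. With probability at least $1-e^{-\iota}$, for all $n'$, its first $n'$ samples sum to at least
$$n'(\mu-3\lambda G_I-1/T_0)-\theta\iota/\lambda.$$
Divide by $n'+1$, and use $\mu\le\theta$ and $n'+1\ge(n+1)/L$.

A union bound finishes the proof. There are fewer than $2T_0$ blocks, at most $T_0$ values of $n$, and at most $T_0$ nonempty critics. ∎

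Write $\bar P_tf=\gamma Pf(s_t,a_t)+\kappa\langle\nu_0,f\rangle$. This is the mean of $f(s_{t+1})$ given the history up to $(s_t,a_t)$. Let $\mathbb V_t(f)$ be the corresponding variance. For every pair $(c,V)$,
$$b[c,V](s_t,a_t)=\kappa\big(c(x_t)-\langle\nu_0,V\rangle\big)+\bar P_tV-V(s_t).\tag{6}$$

Call a sequence $(\tilde c_t,\tilde V_t)_{t\le T_0}$ *regular* if it is adapted to this history, takes values in $[-1,1]$, and each coordinate of $\tilde V_t$ has total variation at most $36$. Write $\tilde b_t=b[\tilde c_t,\tilde V_t](s_t,a_t)$.

**Lemma B.2 (Telescoping).** *For a given regular sequence, with probability at least $1-2e^{-\iota}$, for all $n\le T_0$,*
$$\Big|\sum_{t\le n}\big(\bar P_t\tilde V_t-\tilde V_t(s_t)\big)\Big|\le\frac1{32}\sum_{t\le n}\big(\kappa\tilde c_t(x_t)^2-\tilde V_t(s_t)\tilde b_t\big)+CM.\tag{7}$$
*With probability at least $1-e^{-\iota}$, (7) holds simultaneously for all constant sequences with values in $[-1,1]$.*

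*Proof.* Let $g_t=\pm\tilde V_t+\tilde V_t^2/64$, so that $\mathbb V_t(g_t)\le4\mathbb V_t(\tilde V_t)$. Apply Lemma C.1 with $\eta=1/1024$ to $\bar P_tg_t-g_t(s_{t+1})$. Regularity gives $\sum_{t\le n}(g_t(s_{t+1})-g_t(s_t))\le CS$. Therefore
$$\Big|\sum_{t\le n}\big(\bar P_t\tilde V_t-\tilde V_t(s_t)\big)\Big|\le\frac1{64}\sum_{t\le n}\Big(\tfrac14\mathbb V_t(\tilde V_t)+\tilde V_t(s_t)^2-\bar P_t\tilde V_t^2\Big)+C(\iota+S).\tag{8}$$

For constant sequences, take a union bound over both signs and a grid of mesh $1/T_0$ in $[-1,1]^{\mathcal S}$. This replaces $\iota$ by $\iota+CSJ$. Every summand in (8) is $C$-Lipschitz in the supremum norm, so the bound extends off the grid at an additive cost $C$.

It remains to bound one summand on the right. Drop indices and tildes, and put
$$p=PV(s,a),\qquad \Xi=\bar PV^2-\gamma^2p^2\ \ge\ \gamma\kappa p^2+\kappa\langle\nu_0,V\rangle^2.$$
Then $\mathbb V(V)\le\Xi-2\gamma\kappa p\langle\nu_0,V\rangle\le2\Xi$. Since $V(s)+b=\kappa c+\gamma p$ and $2pc\le p^2/2+2c^2$,
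$$V(s)^2+2V(s)b\le(\kappa c+\gamma p)^2\le\gamma^2p^2+\tfrac12\Xi+2\kappa c^2=\bar PV^2-\tfrac12\Xi+2\kappa c^2.$$
The summand is therefore at most $2\kappa c^2-2V(s)b$. ∎

**The event.** We intersect the following events:

- the event of Lemma B.1;
- the events of Lemma B.2 for constant sequences, for $(c_t,V_t)$, and for the $4J$ sequences defined in Appendix B.4;
- the $2JX$ one-sided bounds in (9) below.

The total failure probability is at most $(4SAT_0^2+2JX+8J+3)e^{-\iota}\le\delta$.

**Proof of Lemma 4.2.** Fix $x$, and let $Y$ be $\kappa$ times the number of visits to $x$ in episode $k$. Condition on the earlier episodes, so that $\mathbb EY=d^{\pi^k}(x)$.

Let $R_t$ be the number of steps left in the episode, including step $t$. It is geometric and independent of the history up to $(s_t,a_t)$, and $\mathbb E(\kappa R_t)^p\le p!$. Telescoping the $p$-th powers of the tail sums of $Y$ gives
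$$Y^p\le p\sum_t\kappa\mathbf 1\{x_t=x\}(\kappa R_t)^{p-1},$$
so $\mathbb EY^p\le p!\,\mathbb EY$. Thus $\mathbb Ee^{\eta Y}\le\exp((\eta+2\eta^2)\mathbb EY)$ for $|\eta|\le1/2$. By the exponential supermartingale bound,
$$\big|\kappa T\widehat d(x)-K\bar d(x)\big|\le2\eta K\bar d(x)+\iota/\eta\qquad\text{for }\eta=2^{-1},\dots,2^{-J},\tag{9}$$
where each one-sided bound fails with probability at most $e^{-\iota}$.

The best $\eta$ makes the right side at most $C\big(\sqrt{\iota K\bar d(x)}+\iota\big)$. Consequently,
$$\Big\|\sqrt{\kappa T/K}\,\sqrt{\widehat d}-\sqrt{\bar d}\Big\|_2^2\le CX\iota/K.$$
Both $\sqrt{\widehat d}$ and $\sqrt{\bar d}$ are unit vectors, so $(\sqrt{\kappa T/K}-1)^2$ obeys the same bound. The claims on $T$ and $D(\widehat d,\bar d)$ follow.

Now let $u\in[-1,1]^{\mathcal X}$, and let $V$ be $\kappa$ times the value function of $\widehat\pi$ for the cost $u$. By the definition of $\widehat\pi$, the residuals $b[u,V](s_t,a_t)$ sum to zero over the visits $t\le T$ to each state. Hence (6) and (7) give
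$$\kappa T\langle u,d^{\widehat\pi}-\widehat d\rangle\le\tfrac1{32}\kappa T\|u\|_{\widehat d}^2+CM.$$
Choosing $u$ as in (2) proves the last claim. ∎

### B.2 Optimism and the error of the critics

**Proof of Lemma 4.3.** The zero pair is optimistic. Suppose $(c_{t-1},V_{t-1})$ is optimistic, and let $q=\kappa c_t+\gamma PV_t$, which takes values in $[-1,1]$.

By (4), $q(s,a)\ge V_{t-1}(s)-\alpha$ for all $(s,a)$. By (3), (4) and Lemma B.1, $q(s_t,a)\ge Q_t(s_t,a)\ge Q_t(s_t,a_t)$ for all $a$. Step 3 of the algorithm then gives $q(s,a)\ge V_t(s)$ everywhere. ∎

The thresholds $\theta_I$ measure rare, large increments that a critic may miss. The next lemma shows that their sum is small.

**Lemma B.3 (Thresholds).** *For every $(s,a)$ and $j<J$, we have $\sum_I\theta_I\le CJ^3/\lambda$, where the sum is over the level-$j$ blocks in $[1,T_0]$.*

*Proof.* Let $I'\subseteq[1,T_0]$ be a block of level $i$, with $j\le i<J$ and last step $e$. For $t\in I'$, put $W_t=\sum_{l=j}^i\Delta_{l,t}$. We first show that, pointwise,
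$$\sum_{I\subseteq I',\ \min I\le t}\Delta_I\le3W_t,\qquad W_t\le B_{I'}:=U_e-U_{e-2^{i+2}}+2m_i,\tag{10}$$
where $I$ ranges over level-$j$ blocks.

The second bound follows from (5) and the monotonicity of $U$. The first is trivial if $i=j$. Otherwise, let $n_0,\dots,n$ index the blocks in the sum, and note that $n_0$ is odd. By (5), the sum is at most $\sum_{r=n_0}^nE_r+\frac34m_i$. Monotonicity shows that $\bar U_{i,t}$ is at most the average of $U$ over blocks $n_0-2$ and $n_0-1$. Hence
$$W_t\ge\bar U_{j,t}-\bar U_{i,t}+\tfrac14m_i\ge\tfrac12\sum_{r=n_0}^nE_r+\tfrac14m_i,$$
which proves (10).

Fix $h\in(0,10]$. Call $I'$ *light* if $PB_{I'}\le h/6$, and *heavy* otherwise. On each level, telescoping gives $\sum_{I'}B_{I'}\le4+8\alpha T_0\le68$. So each level has at most $C/h$ heavy blocks.

A light block that is maximal under inclusion either has level $J-1$ or has a heavy parent. There are therefore at most $CJ/h$ maximal light blocks. Every level-$j$ block outside them is heavy.

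Fix a light block $I'$. For a level-$j$ block $I\subseteq I'$, let $p_I=P(\Delta_I-h)_+$. Let $\Sigma_I$ be the sum of these numbers over the level-$j$ blocks of $I'$ up to and including $I$. For $t\in I$,
$$\Sigma_I\le P(3W_t-h)_+\le3P(W_t-2PW_t)_+\le3\operatorname{Ent}(W_t)\le3G_I.$$
The four steps use, in order:

1. the bound (10) and the superadditivity of $y\mapsto(y-h)_+$ on $[0,\infty)$;
2. the lightness of $I'$;
3. the inequality $y\log y-y+1\ge(y-2)_+$;
4. the subadditivity of $\operatorname{Ent}(f)=\sup\{P(fg):Pe^g\le1\}$.

If $\theta_I>h$, then since $h\ge P\Delta_I$, the definition of $\theta_I$ gives $p_I>\lambda\Sigma_I/3+1/T_0$. The first such block raises the partial sum above $1/T_0$, and each later one multiplies it by at least $(1-\lambda/3)^{-1}$. Because $\Sigma_I\le3PW_t\le5$, there are at most $CJ/\lambda$ such blocks in $I'$.

We conclude that $\#\{I:\theta_I>h\}\le\min\{T_0,\ CJ^2/(\lambda h)\}$. Integrating over $h\in(0,10]$ proves the lemma. ∎

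**Proof of Lemma 4.4.** The proof of Lemma 4.3 shows that $Q_t(s_t,a_t)\le1$. Hence $V_t(s_t)\ge Q_t(s_t,a_t)$. By (3), at $(s_t,a_t)$,
$$b[c_t,V_t]\le\gamma P(U_t-U_{t-1})+\gamma\sum_{j<J}\big(P\Delta_{j,t}-\widehat\Delta_{j,t}\big).$$
Since $U$ is nondecreasing, the first term sums over $t$ to at most $\sum_{s,a}PU_T(s,a)\le9SA$.

Apply Lemma B.1 to the second term. The entropies contribute at most $3\lambda J\sum_j\mathcal H_j$, and the terms $1/T_0$ contribute at most $J$. For a fixed pair and block, $\sum_n1/(n+1)\le1+J$. By Lemma B.3, the remaining terms total at most
$$SA\cdot J\cdot\frac{2\iota L(1+J)}\lambda\cdot\frac{CJ^3}\lambda\le\frac{C\,SA\,\iota^2J^5}{\lambda^2}.\qquad∎$$

### B.3 The cost player

Let $\Theta(y)=y+y^2/32$. It is convex, and $\Theta'\in[1/2,2]$ on $[-1,1]$. Scalar functions act on vectors coordinatewise. Recall that $\sum_t\|c_{t+1}-c_t\|_1\le18X$.

**Lemma B.4.** *For all $u\in[-1,1]^{\mathcal X}$ and $1\le r\le n\le T_0$,*
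$$\kappa\sum_{t=1}^n\langle u-c_t,z_t\rangle\le\tfrac K2\big(\|u\|_w^2-\|u-c_{n+1}\|_w^2\big)+CX,\tag{11}$$
$$\kappa\sum_{t=1}^n\langle c_t^2-c_t,z_t\rangle\le CX,\tag{12}$$
$$\kappa\sum_{t=r}^n\langle\Theta(u)-\Theta(c_t),z_t\rangle\le K\|u-c_r\|_w^2-\tfrac K4\|u-c_{n+1}\|_w^2+3\sum_{t=r}^n\|c_{t+1}-c_t\|_1.\tag{13}$$

*Proof.* Fix $x$ and $t$, and put $y=c_t(x)$ and $y'=c_{t+1}(x)$. Write
$$\kappa z_t(x)=Kw(x)(y'-y)+o.$$
Each term on the right is zero or has the sign of $z_t(x)$. Moreover, $o>0$ only if $y'=1$, and $o<0$ only if $y'=-1$.

Let $f$ be $3$-Lipschitz with $f(1)\le0\le f(-1)$. Then $f(y')\,o\le0$. Since $\kappa|z_t(x)|\le1$, it follows that
$$\kappa f(y)z_t(x)\le Kw(x)\int_y^{y'}f+3|y'-y|.$$
Sum over $x$ and $t$, with three choices of $f$.

- For (11), take $f(y)=u(x)-y$.
- For (12), take $f(y)=y^2-y$, which satisfies $\int_0^yf\le0$ on $[-1,1]$.
- For (13), take $f(y)=\Theta(u(x))-\Theta(y)$ and split the integral at $u(x)$. ∎

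**Proof of Lemma 4.5.** Define
$$\phi[c,V]=\langle\nu_0,V\rangle-\langle\rho,c\rangle,\qquad\phi_t=\phi[c_t,V_t],$$
$$\Gamma_n=\kappa\sum_{t\le n}\langle c_t,z_t\rangle,\qquad\Lambda=K\max_{t\le T+1}\|c_t\|_w^2.$$
Summing the nonnegative discounted residuals along any policy $\pi$ gives $\langle\nu_0,V_t\rangle\le\langle c_t,d^\pi\rangle$. By (1),
$$\phi_t\le2\|c_t\|_w\sqrt{D_*}+D_*\le\|c_t\|_w^2/64+65D_*.$$
Since $\kappa T\le8K$,
$$\kappa\sum_{t\le T}(\phi_t)_+\le\Lambda/8+CKD_*.\tag{14}$$

For $n\le T$, equations (6) and (7) give
$$\Gamma_n\le\kappa\sum_{t\le n}\phi_t+2\mathcal E+\frac\kappa{32}\sum_{t\le n}c_t(x_t)^2+CM.$$
By (12), $\kappa\sum_{t\le n}c_t(x_t)^2\le\Gamma_n+8\Lambda+CX$. Combining these with (11) at $u=0$ yields
$$\tfrac{31}{64}K\|c_{n+1}\|_w^2-CX\ \le\ \tfrac{31}{32}\Gamma_n\ \le\ \kappa\sum_{t\le n}\phi_t+2\mathcal E+\Lambda/4+CM.\tag{15}$$

Maximize over $n$ and use (14). This gives $\frac{31}{64}\Lambda\le\frac38\Lambda+CZ$, so $\Lambda\le CZ$. At $n=T$, (15) then gives $\Gamma_T\le CZ$ and $\kappa\sum_{t\le T}\phi_t\ge-CZ$. Together with (12) and (14), we obtain
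$$\Lambda\le CZ,\qquad\kappa\sum_{t\le T}|\phi_t|\le CZ,\qquad\kappa\sum_{t\le T}\langle\Theta(c_t),z_t\rangle\le CZ.\tag{16}$$

Finally, (11) and $K\|u\|_w^2\le K\|u\|_\rho^2+X$ give
$$\kappa T\langle u,\widehat d-\rho\rangle\le\tfrac K2\|u\|_\rho^2+CZ.$$
Choose $u$ as in (2) and use $\kappa T\ge3K/4$. ∎

### B.4 Upper bounding the entropy

**Proof of Lemma 4.6.** Fix $j$. If a regular sequence of optimistic pairs satisfies (7), then (6) gives
$$0\le\tfrac12\sum_{t\le T}\tilde b_t\le\kappa\sum_{t\le T}\big[\Theta(\tilde c_t(x_t))-\langle\nu_0,\tilde V_t\rangle\big]+CM.\tag{17}$$
For any pair, the bracket can be rewritten as
$$\Theta(c(x_t))-\langle\nu_0,V\rangle=\langle\Theta(c),z_t\rangle+\tfrac1{32}\|c\|_\rho^2-\phi[c,V].\tag{18}$$
We apply these to three sequences in Step 1 and to a fourth in Steps 2 and 3.

*Step 1: the cost moves little.* Take a deterministic partition of $[1,T_0]$ into intervals. For $t$ in an interval $I$, set
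$$(\tilde c_t,\tilde V_t)=\operatorname*{avg}_{r\in I}\,(c_{r\wedge t},V_{r\wedge t}).$$
These pairs are optimistic. The sequence is regular, because by (4) each coordinate decreases by at most $\alpha T_0$ in total. Also,
$$\sum_{t\le T}\operatorname*{avg}_r|\phi_{r\wedge t}|\le2\sum_{t\le T}|\phi_t|.$$

Apply the convexity of $\Theta$ in (17), followed by (18) and (16). This gives
$$\kappa\sum_{t\le T}\operatorname*{avg}_r\,\langle\Theta(c_{r\wedge t})-\Theta(c_t),z_t\rangle\ge-CZ.$$
For each $I$ and each $r\in I$ with $r\le T$, apply (13) with $u=c_r$ and $n=T\wedge\max I$. Averaging over $r$ and summing over $I$ yields
$$K\sum_{I\subseteq[1,T]}\ \operatorname*{avg}_{r\in I}\|c_{\max I+1}-c_r\|_w^2\le CZ.\tag{19}$$

We use three partitions. Each cuts after the steps $n2^j$, with $n$ in one residue class modulo $3$.

For a level-$j$ block $I$ with first step $t\in[1,T]$, define
$$\omega_I=\|c_t-\bar c_{j,t}\|_w^2+\|c_t-\bar c_{j+1,t}\|_w^2.$$
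For the first three blocks, $K\omega_I\le8\Lambda$. For any later block, the three preceding blocks form an interval $I^-\subseteq[1,T]$ of one of the partitions. This interval contains both averaging windows, so Jensen's inequality gives $\omega_I\le\frac92\operatorname{avg}_{r\in I^-}\|c_t-c_r\|_w^2$. By (16) and (19),
$$K\sum_I\omega_I\le CZ.\tag{20}$$

*Step 2: a nonlinear combination of optimistic pairs.* Write $m=m_j$. For $y\in[-3m/4,2]$, let
$$\psi(y)=(y+m)\log(1+y/m)-y.$$
This function is convex and satisfies $0\le\psi(y)\le y^2/m$. Since $2/m\le T_0/4$ and $J\ge2$, we also have $|\psi'(y)|=|\log(1+y/m)|\le J$.

On the convex set $\{(v,v')\in[-1,1]^2:v-v'\ge-3m/4\}$, define
$$F(v,v')=\frac{v+v'}2+\frac{\psi(v-v')}{2J}.$$
The function $F$ is convex, its partial derivatives lie in $[0,1]$, and its value lies between $v$ and $v'$. By (5), we may set
$$\tilde c_t=F(\bar c_{j,t},\bar c_{j+1,t}),\qquad\tilde V_t=F(\bar V_{j,t},\bar V_{j+1,t}).$$
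This sequence is regular and is constant on level-$j$ blocks.

Drop the index $t$. At any $(s,a)$, the definition of $\psi$ gives
$$P\tilde V=F(P\bar V_j,P\bar V_{j+1})+\frac{\operatorname{Ent}_{s,a}(\Delta_j)}{2J}.$$
Both averaged pairs are optimistic, so the convexity and monotonicity of $F$ give
$$\kappa\tilde c+\gamma F(P\bar V_j,P\bar V_{j+1})\ge F(\kappa\bar c_j+\gamma P\bar V_j,\ \kappa\bar c_{j+1}+\gamma P\bar V_{j+1})\ge\tilde V(s).$$
Thus the new pairs are optimistic, and $\sum_{t\le T}\tilde b_t\ge\mathcal H_j/(2J)$.

*Step 3: bounding their residual.* By (17) and (18),
$$\frac{\mathcal H_j}{4J}\le\kappa\sum_{t\le T}\langle\Theta(\tilde c_t),z_t\rangle+\kappa\sum_{t\le T}\|\tilde c_t\|_w^2-\kappa\sum_{t\le T}\phi[\tilde c_t,\tilde V_t]+CM.$$

Each coordinate of $\tilde c_t$ lies between those of $\bar c_{j,t}$ and $\bar c_{j+1,t}$. So $\|\tilde c_t-c_t\|_w^2\le\omega_I$ at $t=\min I$. Apply (13) on each level-$j$ block, truncated at $T$, with $u$ equal to the value of $\tilde c_t$ on that block. By (16) and (20), the first term is at most $CZ$.

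For the same reason, $\|\tilde c_t\|_w^2\le2\Lambda/K$. The second term is therefore at most $CZ$.

For the third term, the bounds on $\psi$ give, for $t\in I$,
$$-\phi[\tilde c_t,\tilde V_t]\le-\tfrac12\big(\bar\phi_{j,t}+\bar\phi_{j+1,t}\big)+2\omega_I/m.$$
We have $\phi_\tau=0$ for $\tau\le0$ and $\kappa2^j/m=K/2$. Hence the third term is at most
$$\kappa\sum_{t\le T}|\phi_t|+K\sum_I\omega_I\le CZ.\qquad∎$$

### B.5 Proof of Theorem 3.3

Let $n=\lfloor(S-1)/3\rfloor\ge S/6$. For each $i\le n$, create a start state $i$ with $\nu_0(i)=q/n$, and two absorbing states $i^+$ and $i^-$. The remaining initial mass goes to an absorbing state of cost zero.

From $i$, each action leads to $i^+$ with probability $\frac12+\beta$ or $\frac12-\beta$, and otherwise to $i^-$. Exactly one of $i^\pm$ has cost $1$, and all other costs are zero. An action is *correct* if it favors the zero-cost successor. The expert plays correct actions. Thus $\sigma^2\le q$, and $\sigma=0$ when $\beta=1/2$.

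Let $W\in[0,1]$ be the probability that the output policy starts with an incorrect action at $i$, averaged over $i$. The policy's excess discounted cost is $2\gamma\beta qW/(1-\gamma)$. We use two random families of instances.

**Hidden dynamics.** Each $i^-$ has cost $1$. The unique correct action at $i$ is uniformly random, independently across $i$. The law of the expert data does not depend on these actions. Put $\xi_0=nA/K$.

Fix $i$ and the correct actions elsewhere. Let $\mathbb P_a$ be the law of the learner's observations when $a$ is correct at $i$. Let $\mathbb P_0$ be the law when every action at $i$ favors $i^-$, with the same expert data. Under $\mathbb P_0$, the expected number of plays of $(i,a)$, averaged over $a$, is $q/\xi_0$.

**Hidden costs.** Action $1$ favors $i^+$, and all other actions favor $i^-$. The costly successor is uniformly random, independently across $i$. The dynamics do not depend on these choices. Put $\xi_0=n/N$.

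Flipping the choice at $i$ affects only the expert samples that fall in $\{i^+,i^-\}$. Their expected number is at most $q/\xi_0$.

**Testing.** In the first family, let $\Upsilon$ be the total variation distance between $\mathbb P_0$ and $\mathbb P_a$, averaged over $a$. In the second, let it be the distance between the laws under the two choices at $i$.

A coupling gives $\Upsilon\le q/\xi_0$. If $\beta\le1/4$, each affected observation contributes at most $16\beta^2$ to the KL divergence. The chain rule and Pinsker's inequality then give $\Upsilon\le\sqrt{8\beta^2q/\xi_0}$.

Choose the parameters as follows.

- If $v\ge\xi_0$, take $q=v$ and $\beta=\frac1{12}\sqrt{\xi_0/v}$.
- If $v<\xi_0$, take $q=\frac14\min\{1,\xi_0\}$ and $\beta=\frac12$.

In both cases $\sigma^2\le v$, $\Upsilon\le1/4$, and $\beta q\ge\min\{1,\sqrt{v\xi_0}+\xi_0\}/C$.

The learner's action at $i$ is correct with probability at most $\frac12+\Upsilon\le\frac34$. Hence $\mathbb EW\ge1/4$, and some instance has $\mathbb P[W\ge1/8]\ge1/8$. One of the two families has $\xi_0\ge\xi/12$, which proves the theorem. ∎

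## C Technical Lemmas

**Lemma C.1 (Freedman-type bound).** *Let $\eta>0$, and let $Y_i\le1/\eta$ be bounded martingale differences with conditional variances $v_i$. For any $\iota>0$, with probability at least $1-e^{-\iota}$, for all $n$,*
$$\sum_{i\le n}Y_i\le\eta\sum_{i\le n}v_i+\iota/\eta.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\big(\sum_{i\le n}(\eta Y_i-\eta^2v_i)\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma C.2 (Feige [17, Theorem 1]).** *If $Y_1,\dots,Y_n$ are independent and nonnegative with common mean $\mu>0$, then*
$$\mathbb P\Big[\sum_iY_i<(n+1)\mu\Big]\ge\frac1{13}.$$

**Lemma C.3.** *Let $\rho$ be the empirical law of $N$ independent samples from a law $p$ on $X$ points. With probability at least $1-\delta$,*
$$D(\rho,p)\le2(X+\log(1/\delta))/N.$$

*Proof.* Agrawal [18] proves that $\mathbb E\,e^{t\,\mathrm{KL}(\rho\|p)}\le(1-t/N)^{-(X-1)}$ for $0\le t<N$. Take $t=N/2$, apply Markov's inequality, and use $D\le\mathrm{KL}$. ∎
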